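# Data transformation: A sharp degree threshold for generic algebraic functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Phan and Witten describe a function by a sequence of five basic transformations that reduces it to a constant, and show that their language includes rational functions and quadratic relations. We prove that it includes every cubic relation, and almost every relation that is quadratic in one variable and of any degree in the other. We also prove a converse: The function field of an expressible algebraic function is a tower of real radical extensions of a rational function field. It follows that a generic relation within given degree bounds is expressible exactly when its total degree is at most three or its degree in one variable is at most two. If factoring may be centred off the graph, the tower condition is necessary and sufficient for nonsingular quartics and quintics. If two scratch columns are allowed as well, it is necessary and sufficient for all algebraic functions.

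**Keywords:** Function discovery, data transformation, algebraic functions

## 1 Introduction

A discovery system can only find functions that its description language expresses. The method of data transformation, introduced by Wong [15] and developed in the system LINUS [9, 10], uses a language $\mathcal L$ built from the five rules in Table 1. Phan and Witten [10] proved that $\mathcal L$ contains all rational functions, all relations of total degree two, and several classes derived from these by logarithms, inverses and differential equations. They did not treat general relations of higher degree, nor show that any function lies outside $\mathcal L$.

This paper determines how far their theorem extends for generic relations. Consider polynomials $P(x,y)$ of degree at most $m$ in $x$, at most $n$ in $y$, and at most $d$ in total. Our main result, Proposition 4, says that the solutions of $P=0$ are expressible for almost every $P$ if $d\le3$ or $\min(m,n)\le2$, and for almost no $P$ otherwise. The contributions are: (1) Descriptions in the original language for all cubic relations and for generic relations quadratic in one variable; (2) A necessary condition for expressibility that applies to descriptions of any length; and (3) Exact characterizations in two extensions of the language. All results assume exact arithmetic.

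Section 2 fixes the language, gives an example and reviews related work. Section 3 states the results for $\mathcal L$, and Section 4 those for its extensions. Section 5 summarizes them and says what remains open. The proofs are in the Appendix.

| Name | Image of $(u,v)$ |
|---|---|
| Function inverse $Inv$ | $(v,u)$ |
| Reciprocal $R$ | $(u,1/v)$ |
| Logarithm $L$ | $(u,\log\lvert v\rvert)$ |
| Differentiation $D$ | $(u,dv/du)$ |
| Factoring $F_{(a,b)}$ | $(u,(v-b)/(u-a))$ |

Table 1: The transformations of [10]

## 2 Description language and related work

### 2.1 The description language

A *state* is a pair $(u,v)$ of real meromorphic functions on an open interval, with $u$ non-constant. Isolated poles are allowed and removable singularities are filled in, as they are for rational functions. The interval may be shortened at any step. This corresponds to data splitting in LINUS, and lets us apply $Inv$ to monotonic functions and $L$ to functions of constant sign.

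We call $(a,b)$ the *centre* of $F_{(a,b)}$. In $\mathcal L$ the centre must be a finite point of the current graph. We write $\mathcal L^+$ for the larger language in which it may be any point of $\mathbb R^2$.

An analytic function $f$ is *expressible* if some sequence of transformations takes $(x,f)$ to a state with $v$ constant. The rational and quadratic matching patterns of [10] give the same class, by Propositions 2 and 3 of that paper. Sequences are read from right to left, and $\{R,F\}^*$ stands for any sequence of $R$'s and $F$'s. A sequence is cut short if $v$ becomes constant early.

A *solution* of a relation $P(x,y)=0$, where $P$ is a non-zero real polynomial, is an analytic function $f$ on an open interval with $P(x,f(x))=0$.

**Example of a cubic description**

Take the solution of $y=x^2+xy+x^3+y^3$ that passes through the origin. The sequence $R\circ F_{(0,0)}\circ Inv\circ F_{(0,0)}$ produces the state $(u,z)$ with $u=y/x$ and $z=u/x$. The relation becomes $z^2=(1+u)z+u(1+u^3)$, so

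$$z=\tfrac12(1+u)+\tfrac12\sqrt{4u^4+u^2+6u+1}.$$

Two differentiations remove the polynomial part and leave a rational multiple of the square root. Applying $D\circ L$ then gives a rational function of $u$, which is expressible.

### 2.2 Relation to earlier work

We know of no extension of the expressiveness results in [9, 10]. Recent work on expressiveness in symbolic regression, such as [8], concerns expression trees. In a tree two computed functions can be combined, and no rule of Table 1 does this.

Our constructions draw on several known ideas. The reduction of a cubic to the square root of a quartic is classical [3]; we show that it can be done with centres on the graph. Steps of a hyperelliptic continued fraction are known to act as translations on a Jacobian [5, 14], and generalized Jacobians play this role for non-squarefree discriminants [16]. Representing divisor classes by sums of real points, through compactness of the real Jacobian, is an idea of Scheiderer [12]. The use of scratch columns resembles the register programs of Ben-Or and Cleve [2].

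On the negative side, Zariski [17] proved that a general curve of genus greater than six has no map to the line that is solvable by radicals; see also [11]. Our condition is stricter, since each radical must lie in the function field itself, and it already fails in genus three. The invariant used to prove it is an elementary case of the maximal rationally connected quotient [7].

## 3 Analysis of expressiveness

### 3.1 New classes of expressible functions

The first proposition raises the degree in the quadratic theorem of [10] from two to three. The cubic may be singular or reducible.

**Proposition 1** *Every solution of a relation of total degree at most 3 is expressible in $\mathcal L$. Unless it is linear, it is reduced to a constant by a sequence of the form*
$$\{R,F\}^*\circ D\circ L\circ D^3\circ R\circ F\circ Inv\circ F.$$

The second allows any degree in $x$, and so covers curves of every genus.

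**Proposition 2** *Let $f$ be a solution of $A(x)y^2+B(x)y+C(x)=0$. Suppose that $\Delta=B^2-4AC$ is non-constant and squarefree, and that $2\deg B\le\deg\Delta+1$. Then $f$ is reduced to a constant in $\mathcal L$ by a sequence of the form*
$$\{R,F\}^*\circ D\circ L\circ D^3\circ\{R,F\}^*.$$
*All centres can be taken over any prescribed subinterval.*

The degree condition holds whenever the leading terms of $B^2$ and $4AC$ do not cancel. One logarithm and four differentiations suffice regardless of the degree. The difficulty lies in the term $-B/2A$ of the quadratic formula, which differentiation does not remove in general. The proof chooses the centres so that the corresponding term of the transformed function is a polynomial.

### 3.2 A limit on expressiveness

**Definition 1** A field $K$ of real meromorphic functions is a *radical tower* if there is a chain
$$\mathbb R(t)=K_0\subset K_1\subset\dots\subset K_r=K,$$
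with $t$ non-constant, in which $K_j=K_{j-1}(w_j)$ and some positive power of $w_j$ lies in $K_{j-1}$.

The parameter $t$ need not be $x$, but the chain must end exactly at $K$.

**Proposition 3** *Let $f$ be expressible in $\mathcal L^+$.*

1. *If $f$ is algebraic, then $\mathbb R(x,f)$ is a radical tower.*
2. *If $f'$ is algebraic, then $\mathbb R(x,f')$ is a radical tower.*
3. *If $f$ is non-constant and $f'$ is algebraic over $\mathbb R(f)$, then $\mathbb R(f,f')$ is a radical tower.*

After complexification each step of a radical tower is a cyclic Galois extension. The complex curve of a radical tower of positive genus therefore has a non-trivial automorphism.

**Example of an inexpressible function**

The relation
$$y^3+y=x^4+x \tag{1}$$
defines an analytic function $f$ on the whole real line. Its curve has genus three and no non-trivial automorphism (Lemma 2), so $f$ is not expressible. Yet $f$ is the composition of a polynomial and the inverse of a polynomial, both of which are expressible. Moreover, with $q=x^4+x$, Cardano's formula gives
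$$f=\sqrt[3]{q/2+\sqrt{q^2/4+1/27}}+\sqrt[3]{q/2-\sqrt{q^2/4+1/27}},$$
and $D\circ L\circ D\circ L$ makes each summand rational. Thus the expressible functions are closed under neither composition nor addition.

### 3.3 The degree threshold

The positive and negative results meet, and give the main result.

**Proposition 4** *Fix positive integers $m,n,d$. Let $P=\sum a_{ij}x^iy^j$ be a non-zero real polynomial, the sum being over all $i,j\ge0$ with $i\le m$, $j\le n$ and $i+j\le d$.*

1. *If $d\le3$, every solution of $P=0$ is expressible in $\mathcal L$. If $\min(m,n)\le2$, the same holds for all $P$ outside a proper algebraic subset of the coefficient space.*
2. *If $m,n\ge3$, $d\ge4$, and the $a_{ij}$ are algebraically independent over $\mathbb Q$, no solution is expressible, even in $\mathcal L^+$.*

*Both statements also hold for the non-constant solutions of the differential equations $P(x,y')=0$ and $P(y,y')=0$.*

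The coefficients are algebraically independent outside a set of Lebesgue measure zero. So for every choice of bounds, either almost all relations are expressible or almost none are.

## 4 Extensions of the language

**Factoring about an arbitrary centre**

In $\mathcal L^+$ the exceptional set in the first part of Proposition 4 disappears.

**Proposition 5** *A solution of $P=0$ is expressible in $\mathcal L^+$ if $P$ has degree at most 2 in one variable. More generally, this holds if the exponents $(i,j)$ occurring in $P$ lie on three equally spaced parallel lines of rational or infinite slope.*

For nonsingular relations in the first two degrees beyond the threshold, we can identify exactly which ones are expressible.

**Proposition 6** *Let $f$ be a solution of $P=0$, where $P$ defines a nonsingular complex projective plane curve of degree 4 or 5. The following are equivalent:*

1. *$f$ is expressible in $\mathcal L^+$.*
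2. *$\mathbb R(x,f)$ is a radical tower.*
3. *After a real projective change of coordinates, the exponents of $P$ lie in one coset of a proper sublattice of $\mathbb Z^2$.*

**Scratch columns**

A state can be viewed as a table with two columns. Let $\mathcal L^+_k$ be the language that starts with the columns $x$, $f$ and $k$ columns of zeros. Any of $R$, $L$, $D$ and $F$, with arbitrary real centre, may be applied to any ordered pair of distinct columns whose first member is non-constant. A description is complete when only one column is non-constant.

**Proposition 7** *Let $k\ge2$. An algebraic function $f$ is expressible in $\mathcal L^+_k$ if and only if $\mathbb R(x,f)$ is a radical tower.*

In particular, no number of scratch columns makes the solution of (1) expressible.

## 5 Summary

The language of Phan and Witten expresses all cubic relations and almost all relations quadratic in one variable. Within any other degree bounds it expresses almost none, because the field of an expressible algebraic function must be a radical tower.

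With arbitrary centres this condition is exact for nonsingular quartics and quintics, and with two scratch columns as well it is exact for all algebraic functions. We have not determined whether it is sufficient in general in $\mathcal L$ or $\mathcal L^+$, nor whether these two languages differ.

## Appendix

A prime denotes differentiation with respect to the first member of the state being discussed. A divisor or function on a real curve is *real* if complex conjugation fixes it. Standard facts about curves can be found in [1]. From [10] we use Proposition 2: Every rational function is reduced to a constant by $\{R,F\}^*$, and the centres may be any finite points of the successive graphs.

**Lemma 1** *Suppose that $v=h(u)+w$, where $h$ is a polynomial of degree less than $k$ and $w^2\in\mathbb R(u)$. Then $(u,v)$ is reduced to a constant in $\mathcal L$ by a sequence $\{R,F\}^*\circ D\circ L\circ D^k$.*

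PROOF: We may assume that $r=w^2$ is non-zero. Since $w'=(r'/2r)w$, we have $v^{(k)}=\rho w$ with $\rho\in\mathbb R(u)$. If $\rho=0$ we are done. Otherwise $D\circ L$ gives the rational function $\rho'/\rho+r'/2r$. □

**Proposition 1** *(cubic relations)*

PROOF: Assume that $f$ is not linear. Replace $P$ by an irreducible factor that vanishes on the graph, so that $P_y$ does not vanish identically there. Choose a point $(x_0,y_0)$ of the graph with $\lambda=P_y(x_0,y_0)\ne0$ and $f''(x_0)\ne0$.

The transformation $F_{(x_0,y_0)}$ gives $u=(f-y_0)/s$, where $s=x-x_0$. This function is analytic at $x_0$, with value $u_0=f'(x_0)$ and derivative $f''(x_0)/2\neq0$. So $Inv$ applies near $x_0$, and the resulting graph passes through $(u_0,x_0)$. Then $R\circ F_{(u_0,x_0)}$ gives the state $(u,z)$ with $z=(u-u_0)/s$.

Since $P_x(x_0,y_0)=-\lambda u_0$, Taylor expansion yields
$$0=P(x_0+s,\,y_0+us)=\lambda(u-u_0)s+P_2(u)s^2+P_3(u)s^3,$$
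where $P_i$ is a polynomial of degree at most $i$. Multiplying by $(u-u_0)/s^3$ gives
$$\lambda z^2+P_2(u)z+(u-u_0)P_3(u)=0.$$
Hence $(z+P_2/2\lambda)^2$ is a polynomial in $u$, and Lemma 1 applies with $k=3$. □

**Proposition 2** *(relations quadratic in $y$, with centres on the graph)*

PROOF: Write $\deg\Delta=2g+1$ or $2g+2$. The hypotheses give $AC\ne0$, $\gcd(A,B,C)=1$, $\deg B\le g+1$ and $\deg A+\deg C\le2g+2$. Since $R$ interchanges $A$ and $C$, we may assume that $\deg A\le g+1$.

Let $X$ be the smooth projective curve $w^2=\Delta(x)$. It has genus $g$. Let $\iota$ be its involution $w\mapsto-w$, and $H$ the polar divisor of $x$. Shorten the prescribed interval so that $\Delta>0$ on it. Setting $w=2Af+B$ identifies the interval with an arc $\Gamma\subset X(\mathbb R)$. We write $\sim$ for linear equivalence, and $\equiv$ for linear equivalence modulo multiples of $H$.

Say that a real function $z$ on $X$, not in $\mathbb R(x)$, has *type* $(G,e)$ if $G$ is a real effective divisor, $e\ge0$ is an integer, and
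$$\deg G+e=g+1,\qquad \operatorname{div}z+G+eH\ge0.$$
By Gauss's lemma, the poles of $f=(w-B)/2A$ over finite values of $x$ have total order $\deg A$. Its poles at infinity are bounded by $(g+1-\deg A)H$. So $f$ has a type.

*Step 1: The effect of one centre.* Let $z$ have type $(G,e)$, let $p\in\Gamma$, and put $c=x(p)$. Then $\operatorname{div}(x-c)=p+\iota p-H$. There are three cases.

- If $z(p)$ is finite and $e\ge1$, apply $F_{(c,z(p))}$. Since $\operatorname{div}(z-z(p))+G+eH\ge p$, the result has type $(G+\iota p,\,e-1)$.
- If $z(p)$ is finite and $e=0$, apply $R\circ F_{(c,z(p))}$. The divisor $G'=\operatorname{div}(z-z(p))+G-p$ is effective. The result $z_1=(x-c)/(z-z(p))$ satisfies $\operatorname{div}z_1+G'+H=G+\iota p$, so it has type $(G',1)$.
- If $z$ has a pole at $p$, then $G\ge p$, and the graph of $1/z$ passes through $(c,0)$. Apply $R\circ F_{(c,0)}\circ R$. The result $(x-c)z$ has type $(G-p,\,e+1)$.

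In each case the centre is on the graph, the new function is not in $\mathbb R(x)$, the integer $e$ changes by one, and the new divisor is $\equiv G-p$.

After at most one such move, $e$ is odd. Then $G_1=G+\frac{e-1}2H$ is a real effective divisor of degree $g$.

*Step 2: A target divisor.* We claim that $G_1$ can be deformed, through real effective divisors, to a sum $W$ of $g$ points with distinct $x$-coordinates, each of which is a ramification point of $x$ or lies at infinity.

The set $X(\mathbb R)$ is a disjoint union of circles. Suppose that $G_1$ has odd degree on $r$ of them, so that $r\le g$ and $g-r$ is even. Call two points a *couple* if they are complex conjugate or lie on the same circle. Two points on one circle can be slid together, and any divisor $q+\bar q$ can be deformed into any other because $X(\mathbb C)$ is connected. So $G_1$ can be deformed into any divisor consisting of one point on each odd circle and $(g-r)/2$ couples.

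If $x$ has a real ramification point, every circle contains exactly two. The $2g+2$ ramification points then fall into $g+1$ couples. Take one point from the couple on each odd circle, and $(g-r)/2$ of the remaining couples.

If $x$ has no real ramification point, the ramification points form $g+1$ non-real couples. There is one circle when $g$ is even and there are two when $g$ is odd, so $r\le1$. Each circle contains a point at infinity. Take such a point on the odd circle, if there is one, and $(g-r)/2$ couples. This proves the claim.

The divisor of a holomorphic differential is a sum of $g-1$ fibres of $x$, so it cannot contain $W$. By Riemann–Roch, $W$ is the only effective divisor in its class.

*Step 3: Reaching the target.* Let $\Pi$ be the group of conjugation-invariant divisor classes modulo multiples of $H$. It contains the real Jacobian with index two, so it is a compact Lie group of dimension $g$. By Step 2, $G_1-W$ lies in its identity component.

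Let $S\subset\Pi$ be the semigroup generated by the points of $\Gamma$. The holomorphic differentials have the basis $x^j\,dx/w$, $0\le j<g$. By the Vandermonde determinant, the sum map $\Gamma^g\to\Pi$ has invertible derivative at any $g$ distinct points. So $S$ contains a non-empty open set $O$. (When $g=0$, $\Pi$ is discrete and this is immediate.)

The closure $\bar S$ is a closed subsemigroup of a compact group, hence a subgroup. For $s\in\bar S$, the open set $s-O$ lies in $\bar S$ and therefore meets $S$. Thus $s\in S$. It follows that $S$ is an open subgroup, and so contains the identity component. Hence
$$G_1-W\equiv p_1+\dots+p_N\qquad\text{for some }p_i\in\Gamma.$$

Apply Step 1 at $p_1,\dots,p_N$. We obtain a function $z$ of some type $(G,e)$ with $G\equiv W$. Since $\deg G\le g+1$, we have $G+jH\sim W$ for some $j\ge0$. By Step 2, $G+jH=W$. As $W$ does not contain $H$, we get $G=W$ and $e=1$.

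*Step 4: Conclusion.* Put $h=(z+\iota z)/2\in\mathbb R(x)$. As a function on $X$, its finite poles are at most simple and lie at ramification points. A function of $x$ has even order at such points, so $h$ has no finite poles. Its poles at infinity are bounded by $2H$. Thus $h$ is a polynomial of degree at most 2. Since $(z-h)^2\in\mathbb R(x)$, Lemma 1 applies with $k=3$. □

**Proposition 3** *(the necessary condition)*

PROOF: Restrict all states of a description to its final interval. Let $\mathcal M$ be the field of real meromorphic functions there. All fields below contain $\mathbb R$. For $E\subset\mathcal M$ put $E_{\mathbb C}=E\oplus iE$.

Call $E$ *closed* if it contains $da/db$ whenever $a,b\in E$ and $b$ is non-constant. The *field of a state* is the smallest closed field containing its members. A *curve field* is a finitely generated field of transcendence degree one over $\mathbb R$ or $\mathbb C$. Real curve fields in $\mathcal M$ are closed. One of genus zero is of the form $\mathbb R(t)$, because its curve has real points.

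*Step 1: How the field changes.* Let $E_0$ be closed, with $u\in E_0$, and let $\theta\in\mathcal M$ be algebraic of degree $n$ over $E_0$.

- If $\theta'\in E_0$, then $n\theta-\operatorname{Tr}\theta$ has derivative zero, so $\theta\in E_0$.
- If $\theta'/\theta\in E_0$, then $\theta^n/\operatorname{Norm}\theta$ has derivative zero, so $\theta^n\in E_0$.

Let $E$ and $\tilde E$ be the fields of a state $(u,v)$ and of its image. For $Inv$, $R$ and $F$ we have $\tilde E=E$. For $D$ we have $E=\tilde E(v)$, where $v$ lies in $\tilde E$ or is transcendental over it. For $L$, let $E_0$ be the field of $(u,v'/v)$. Then
$$E=E_0(v),\qquad \tilde E=E_0(\log|v|).$$
Here $\log|v|$ lies in $E_0$ or is transcendental over it. Also, either $v$ is transcendental over $E_0$, or $v^n\in E_0$ with $n=[E:E_0]$.

*Step 2: An invariant.* Say that $E$ has *core* $K$ if $K\subset E$ is a real curve field of positive genus, and $K_{\mathbb C}$ contains every complex curve field of positive genus in $E_{\mathbb C}$.

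Let $\theta$ be transcendental over $E_0$. Then $E_0(\theta)$ has core $K$ if and only if $E_0$ does. To see this, let $N\subset E_{0,\mathbb C}(\theta)$ be the function field of a smooth projective complex curve $Y$ of positive genus. The inclusion defines a rational map $\mathbb P^1\to Y$ over $E_{0,\mathbb C}$. Such a map is constant, so $N\subset E_{0,\mathbb C}$. This proves the assertion, since $E_{0,\mathbb C}\cap\mathcal M=E_0$.

*Step 3: Radical extensions.* Suppose that $E=E_0(v)$ has core $K$, with $v^n\in E_0$ and $n=[E:E_0]$. The Galois group of $E_{\mathbb C}/E_{0,\mathbb C}$ is generated by $\sigma:v\mapsto\zeta v$, where $\zeta=e^{2\pi i/n}$. By the definition of the core, $\sigma$ preserves $K_{\mathbb C}$.

Write $h\in K$ as $\sum_{j=0}^{n-1}h_jv^j$ with $h_j\in E_0$. Each term
$$h_jv^j=\frac1n\sum_{l=0}^{n-1}\zeta^{-jl}\sigma^l(h)$$
lies in $K_{\mathbb C}\cap\mathcal M=K$. So $K$ is the direct sum of the spaces $K\cap E_0v^j$. The indices of the non-zero summands form a subgroup of $\mathbb Z/n$. Choose $w\ne0$ in a summand whose index generates this subgroup, and put $K'=K\cap E_0$. Then $K=K'(w)$ and $w^n\in K'$.

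The field $K'$ is a curve field, and $K'_{\mathbb C}=K_{\mathbb C}\cap E_{0,\mathbb C}$. Hence either $K'$ has genus zero, or it is the core of $E_0$.

*Step 4: Induction.* We show by induction on the length of the description that, if the field of an expressible state has core $K$, then $K$ is a radical tower.

A final state has field $\mathbb R(u)$, which has no core. By Steps 1 and 2, a transformation preserves the core unless it is $L$ and $v$ is algebraic over $E_0$. In that case Step 3 gives $K=K'(w)$ with $w^n\in K'$. Either $K'=\mathbb R(t)$, or $K'$ is the core of $E_0$ and therefore of $\tilde E$. In the latter case $K'$ is a radical tower by induction. In both cases $K$ is a radical tower.

Finally, let $K$ be the field in one of the three assertions. If it has genus zero, there is nothing to prove. Otherwise, the field of $(x,f)$ is $K$, $K(f)$ or $K(x)$ respectively. In the last two cases the adjoined element has its derivative in $K$, with respect to $x$ or $f$ respectively. So it lies in $K$ or is transcendental over $K$. By Step 2 the core is $K$. □

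**Lemma 2** *The complex projective curve defined by (1) is a nonsingular quartic with no non-trivial automorphism.*

PROOF: A finite singular point would satisfy $y^2=-1/3$, $x^3=-1/4$ and $2y/3=3x/4$. The sixth powers of the two sides of the last equation would then have opposite signs. The only point at infinity is $(0:1:0)$. It is nonsingular, and the line at infinity has fourfold contact there.

No other line has fourfold contact. A vertical line meets the curve both at infinity and at a finite point. For a line $y=\mu x+\nu$, fourfold contact at $x=a$ requires
$$\mu^3=4a,\qquad -3\mu^2\nu=6a^2,\qquad 1-\mu-3\mu\nu^2=-4a^3,\qquad -\nu^3-\nu=a^4.$$
If $\mu=0$, then $a=0$ and the third equation fails. Otherwise $a=\mu^3/4$ and $\nu=-\mu^4/8$. The fourth equation gives $\mu^8=64$, and the third, $1-\mu+\mu^9/64=0$, again fails.

Automorphisms of a nonsingular quartic are projective. Any automorphism therefore preserves the line at infinity and the point $(0:1:0)$, and has the form
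$$(x,y)\mapsto(\alpha x+\beta,\ \gamma y+\delta x+\epsilon).$$
Substitute this in (1). The terms divisible by $y^2$ give $\delta=\epsilon=0$, and the term in $x^3$ gives $\beta=0$. The remaining terms give $\gamma^3=\gamma=\alpha^4=\alpha$, so $\alpha=\gamma=1$. □

**Proposition 4** *(the degree threshold)*

PROOF: For the first part, the case $d\le3$ is Proposition 1. Otherwise we may assume that $n\le2$, after applying $Inv$ if necessary. If $n=1$ the solutions are rational.

Let $n=2$ and $P=Ay^2+By+C$. Proposition 2 applies whenever $\Delta$ is squarefree and has the largest degree that the bounds permit. This is the non-vanishing of a polynomial in the $a_{ij}$, so it suffices to give one instance. Take $A,B,C$ of full degree with $B$ coprime to $AC$. Then $B^2-4\lambda AC$ has the required properties for all but finitely many $\lambda$, since $B^2/AC$ has finitely many critical values.

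For the second part, $P$ is irreducible over $\mathbb C$ by Bertini's theorem, because its monomials include $1,x,y$ and its coefficients are algebraically independent. Let $N$ be its complex function field. If a solution were expressible, Proposition 3 would give a chain of cyclic extensions
$$\mathbb C(t)=N_0\subset\dots\subset N_r=N.$$
We specialize this chain to the curve (1), using standard valuation theory [6].

Choose projective coordinates over $\overline{\mathbb Q}$ in which that curve passes through $(1:0:0)$ and $(0:1:0)$. Its equation $Q$ then has no terms in $x^4$ or $y^4$, so all its monomials are permitted in $P$. The homomorphism $\overline{\mathbb Q}[a_{ij}]\to\overline{\mathbb Q}$ that sends $P$ to $Q$ extends to a place of $\mathbb C$ with residue field $\overline{\mathbb Q}$. Extend the associated valuation to $\mathbb C(x)$ as the Gauss valuation, whose residue field is $\overline{\mathbb Q}(x)$.

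Over the henselization of $\mathbb C(x)$, Hensel's lemma gives a factor of $P$, of degree $\deg_yQ$ in $y$, that reduces to $Q$. Since $Q$ is irreducible, adjoining a root of this factor gives an extension whose degree equals its residue degree. Embedding $N$ in that extension gives a valuation on $N$ with the same value group as $\mathbb C$. Its residue field $\bar N$ is the function field of $Q$.

Each residue extension $\bar N_j/\bar N_{j-1}$ is cyclic, because its Galois group is a quotient of a decomposition group. We claim that $\bar N_0$ is rational. Every non-zero element of $\mathbb C(t)$ is a constant times a product of integer powers of factors $t-c$, and each such factor is a constant multiple of a unit. Since $\bar N_0$ is transcendental over $\overline{\mathbb Q}$, some unit $s=(t-c)/b$ has a transcendental residue $\bar s$. The valuation on $N_0$ is then the Gauss valuation in $s$, so $\bar N_0=\overline{\mathbb Q}(\bar s)$.

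As $\bar N$ has genus three, some step of the residue chain is non-trivial. The last such step gives a non-trivial automorphism of $\bar N$, contradicting Lemma 2.

For the differential equations, $D$ takes $(x,f)$ to $(x,f')$, and $R\circ D\circ Inv$ takes it to $(f,f')$, as noted in [10]. This gives the first part. The second follows from the argument above and assertions 2 and 3 of Proposition 3. □

**Lemma 3** *In $\mathcal L^+$, the following maps are compositions of $R$, $F$ and $Inv$:*

1. *$y\mapsto(x-c)^{\pm1}y$, for real $c$;*
2. *$y\mapsto(\alpha y+\beta)/(\gamma y+\delta)$, where $\alpha,\beta,\gamma,\delta\in\mathbb R[x]$ and $\alpha\delta-\beta\gamma$ is a non-zero constant;*
3. *real projective maps of the plane, and monomial maps with exponent matrix in $GL_2(\mathbb Z)$.*

PROOF: The maps in (1) are $F_{(c,0)}$ and $R\circ F_{(c,0)}\circ R$. Following $F_{(0,-b)}$ by multiplication by $x$ adds $b$ to $y$. Dividing by $x^j$ beforehand and multiplying by $x^j$ afterwards adds $bx^j$. Now (2) follows, because elementary matrices generate $SL_2(\mathbb R[x])$ and $R$ has determinant $-1$.

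The monomial maps are generated by $R$, $Inv$ and $F_{(0,0)}$. The affine maps come from (2) and $Inv$. Together with the monomial map $(x,y)\mapsto(1/x,y/x)$, they generate the projective group. □

If $v$ becomes constant during one of these compositions, the description is already complete. So we may apply these maps freely when proving expressibility.

**Proposition 5** *(relations quadratic in one variable, with arbitrary centres)*

PROOF: First let $Af^2+Bf+C=0$, where $f\notin\mathbb R(x)$ and $\gcd(A,B,C)=1$. The map $y\mapsto1/(y-b)$ preserves $\Delta$ and replaces $A$ by $Ab^2+Bb+C$. For all but finitely many $b$ this is coprime to $\Delta$, so we may assume that $\gcd(A,\Delta)=1$.

Let $X$ be the smooth projective curve of $\mathbb R(x,f)$, let $\iota$ be its involution over $\mathbb R(x)$, and put $w=2Af+B$. Let $\mathfrak m$ be the divisor of zeros of $w$. It is non-zero, because $\Delta=w^2$ is non-constant. Let $Z$ be the part of the polar divisor of $f$ that lies over finite non-real values of $x$. It is disjoint from $\mathfrak m$, and is a sum of pairs $q+\bar q$. Choose an arc $\Gamma\subset X(\mathbb R)$ that avoids $\mathfrak m$, and a point $p_0\in\Gamma$.

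We use the generalized Jacobian $J_{\mathfrak m}$ [13, Chapter V]. It is a connected commutative algebraic group over $\mathbb R$, of dimension $\pi$ say. Its complex points are the divisors of degree zero supported away from $\mathfrak m$, modulo divisors of functions congruent to $1$ modulo $\mathfrak m$. The map $(p_1,\dots,p_\pi)\mapsto\sum(p_i-p_0)$ into $J_{\mathfrak m}$ is dominant.

Since $\Gamma^\pi$ is Zariski dense, this map is a submersion at some point of $\Gamma^\pi$. The classes $p-p_0$ with $p\in\Gamma$ therefore generate an open subgroup of $J_{\mathfrak m}(\mathbb R)$. This subgroup contains the identity component. It thus contains every class $q+\bar q-2p_0$, because the complement of $\mathfrak m$ in $X(\mathbb C)$ is connected.

Consequently there is a function $\phi$, congruent to $1$ modulo $\mathfrak m$, such that $\operatorname{div}\phi+Z$ is supported on $\Gamma$. Its complex conjugate has the same divisor and satisfies the same congruence, so $\phi$ is real. Write $\phi=U-Vf$ with $U,V\in\mathbb R(x)$. Then
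$$V=\frac{A(\iota\phi-\phi)}{w},\qquad Q:=AU^2+BUV+CV^2=A\,\phi\,\iota\phi.$$

We claim that at each non-real $x=a$, the functions $U$ and $V$ are finite and $Q$ is finite and non-zero.

- Suppose that $A(a)\neq0$. Above $a$, the function $f$ is finite, $\phi$ is a unit, and $\iota\phi-\phi$ is divisible by $w$. The claim follows from the formulas above and $U=\phi+Vf$.
- Suppose that $A$ has a zero of order $j$ at $a$. There are two points above $a$, and $w$ is non-zero at both. At one of them $f$ and $\phi$ have poles of order $j$. At the other, $f$ is finite and $\phi$ is a unit. Evaluating the same formulas at the second point proves the claim.

Multiply $U$ and $V$ by a common product of integer powers of real linear factors, so that they become coprime polynomials. Then $Q$ becomes a non-zero polynomial with only real zeros. Choose polynomials $U_1,V_1$ with $UV_1-U_1V=1$. By Lemma 3 we can transform $f$ into a constant multiple of
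$$z=Q\cdot\frac{U_1-V_1f}{U-Vf}=A(U_1-V_1f)(U-V\iota f).$$
The trace
$$z+\iota z=2AUU_1+B(UV_1+U_1V)+2CVV_1$$
is a polynomial, so Lemma 1 applies. Relations quadratic in $x$ reduce to this case by $Inv$.

For the general assertion, use a monomial map to make the three lines horizontal. Then for some integer $l\geq1$, the function $f^l$ has degree at most 2 over $\mathbb R(x)$. Applying $D\circ L$ gives $f'/f=(f^l)'/(lf^l)$, which lies in $\mathbb R(x,f^l)$. The case already proved applies to it. □

**Proposition 6** *(nonsingular quartics and quintics)*

PROOF: Proposition 3 shows that (1) implies (2).

Assume (2). The last non-trivial step of the tower gives a non-trivial automorphism $\sigma$ of finite order, which multiplies a real function by a root of unity and fixes the preceding field. Its complex conjugate is therefore $\sigma^{-1}$. Every automorphism of a nonsingular plane curve of degree at least 4 is projective [1]. So $\sigma$ is given by a matrix $M$ with $M\bar M=\lambda I$.

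Since $M$ and $\bar M$ commute, $\lambda$ is real, and $\lambda^3=|\det M|^2>0$. Rescale $M$ so that $\lambda=1$. A power of $M$ is scalar and $|\det M|=1$, so $M$ is diagonalizable with eigenvalues of modulus one. If $M\xi=\mu\xi$, then $M^{-1}\bar\xi=\bar\mu\bar\xi$, and so $M\bar\xi=\mu\bar\xi$. Hence $M$ has a basis of real eigenvectors.

In the corresponding coordinates, $\sigma(x,y)=(\alpha x,\beta y)$ with $(\alpha,\beta)\ne(1,1)$. Since $P(\alpha x,\beta y)$ is a multiple of $P$, the value $\alpha^i\beta^j$ is the same for all exponents of $P$. This gives (3).

Assume (3). By Lemma 3 we may work in the new coordinates, and we may enlarge the sublattice to one of prime index $p$. By Proposition 5 it suffices to place the exponents on three equally spaced parallel lines.

If $p=2$, one of $i$, $j$ and $i+j$ has fixed parity on the exponents. It takes values in $\{0,2,4\}$ or in $\{1,3,5\}$, as required.

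If $p$ is odd, regard the convex hull of the exponents as a lattice polygon for the coset. We use the following consequence of [4, Theorem 4]: A lattice polygon whose interior lattice points are collinear or absent has lattice width at most 2, unless it is equivalent to the triangle with vertices $(0,0),(3,0),(0,3)$.

The interior points of our polygon are among the six points with $i,j\ge1$ and $i+j\le4$. Any three of these six span a triangle whose doubled area is $0$, $1$, $2$ or $4$. For three points of the coset the doubled area is divisible by $p$, so the interior points in the coset are collinear. The exceptional triangle would have doubled area $9p\geq27$, while that of our polygon is at most $25$. So the lattice width is at most 2, and (1) follows. □

**Proposition 7** *(scratch columns)*

PROOF: For necessity, define the field of a state as the smallest closed field containing all its columns. For an application of $L$ to $(u,v)$, let $E_0$ be the smallest closed field containing $v'/v$ and the other columns. The proof of Proposition 3 then applies unchanged.

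For sufficiency we use four columns. As in Lemma 3, a column can be multiplied or divided by another non-constant column, and a constant can be added to it. (Multiplication of a zero column is skipped.) So any polynomial in two columns $a,b$, not both constant, can be added to a third column $z$.

If the fourth column is zero, any element $U/V$ of $\mathbb R(a,b)$ can also be added to $z$, where $U,V$ are polynomials in $a,b$. We may assume that $V$ is a non-constant function. Put $V$ in the fourth column, multiply $z$ by it, add $U$, and divide by it. Then subtract $V$ from the fourth column.

Let $K$ be a curve field. If $K=\mathbb R(a,b)=\mathbb R(a,c)$, we can therefore pass from $(a,b,0,0)$ to $(a,b,c,0)$, and then to $(a,0,c,0)$. Now let $(a,b)$ and $(\tilde a,\tilde b)$ be two generating pairs of $K$, with $a$ and $\tilde a$ non-constant. Only finitely many proper subfields of $K$ contain $\mathbb R(a)$ or $\mathbb R(\tilde a)$, and $K$ is not a finite union of proper real subspaces. So some $c$ generates $K$ over both. Up to the order of the columns, we can pass through the pairs
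$$(a,b),\quad(a,c),\quad(\tilde a,c),\quad(\tilde a,\tilde b).$$

It remains to descend one step of the tower. Let $K=K'(w)$ with $w\ne0$ and $w^n\in K'$. Write $K'=\mathbb R(a,\theta)$ with $a$ and $\theta$ non-constant, and differentiate with respect to $a$. For real $c$ put $w_c=(\theta+c)w$ and
$$\ell_c=\frac{w_c'}{w_c}=\frac{w'}{w}+\frac{\theta'}{\theta+c}\in K'.$$
For distinct $c_1,c_2,c_3$,
$$\frac{\ell_{c_1}-\ell_{c_2}}{\ell_{c_1}-\ell_{c_3}}=\frac{c_2-c_1}{c_3-c_1}\cdot\frac{\theta+c_3}{\theta+c_2}.$$
So a field that contains three of the $\ell_c$ contains $\theta$. There are finitely many fields between $\mathbb R(a)$ and $K'$, and hence $\mathbb R(a,\ell_c)=K'$ for some $c$.

The closed field $\mathbb R(a,w_c)$ contains $\ell_c$, hence $K'$ and $w$. It therefore equals $K$. Pass to the generating pair $(a,w_c)$ and apply $D\circ L$. The result $(a,\ell_c)$ is a generating pair of $K'$. Repeating this leads to a generating pair of $\mathbb R(t)$, from which we pass to $(t,0)$. □
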